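\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\at}{\gtrdot}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Ex}{\mathcal{F}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\Thr}{\mathrm{Th}}
\newcommand{\wid}{\mathrm{wd}}
\newcommand{\maxlen}{\mathtt{long}}
\newcommand{\minlen}{\mathtt{short}}
\newcommand{\maxsize}{\mathtt{large}}
\newcommand{\minsize}{\mathtt{small}}
\newcommand{\lP}{\mathsf{P}}
\newcommand{\lN}{\mathsf{N}}
\newcommand{\lQ}{\mathsf{Q}}

\begin{document}
\title{Normalisation in Gradual Classical Logic:\\
Its Scope over Distributive Lattices and Its Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A formula of Arisaka's gradual classical logic receives its value by being
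rewritten into a unit chain expansion. Arisaka's normalisation theorem says
that, in a classical synchronised frame, all the expansions of a formula have
the same value. We strengthen it in two respects. First, let a frame take
values in any distributive lattice, subject only to the condition that adding
an attribute never raises the value. Normalisation holds in such a frame if
and only if the frame obeys one scheme of exchange inequalities. Second, every
order of reduction terminates, and we determine the cost. Put
$\lambda_n=n/(2e\ln n)$. In the worst case over formulas of size at most $n$,
the longest reduction has $((1+o(1))\lambda_n)^{n/2}$ steps and the shortest
complete reduction has $((1+o(1))\lambda_n)^{n/3}$ steps. The same estimates
hold for the largest and the smallest expansion.
\end{abstract}

\section{Introduction}
{\it Episode} A customer leaves a note at a crockery stall, asking for a cup
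and a saucer, white or blue. One assistant wraps a white cup with a blue
saucer, since each of the two is white or blue. The other assistant objects,
since the pair is neither white nor blue. {\it End of episode}

Gradual classical logic \cite{A14} has a connective $\at$ which attaches an
attribute to an object, and it renders the note as
\begin{equation}\label{eq:cup}
(\text{Cup}\wedge\text{Saucer})\at(\text{White}\vee\text{Blue}).
\end{equation}
Its rules let $\at$ distribute over either argument. The first assistant began
with the left argument and the second with the right. Both followed the rules.

\subsection{On the order of reductions}
The logic assigns values directly only to fully reduced formulas, called unit
chain expansions. Its semantics therefore rests on the normalisation theorem
\cite[Theorem~2]{A14}: in each valuation frame, all the expansions of a formula
have the same value. The frames of that theorem are two-valued, treat
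complementary literals classically, and are \emph{synchronised}. The last
condition means that the local value of an attribute depends on its depth but
not on its host, and it excludes the situation at the stall.

Two questions remain. In which frames does the order of reductions have no
effect on the value? And what effect does the order have on the cost of
reaching an expansion?

\subsection{Normalisation: its scope and its cost}
For the first question we drop all three assumptions. A frame $\J$ will assign
to each unit chain an element of a distributive lattice, in any way such that
extending a chain does not raise its value. Writing unit chains as words, we
prove in Theorem~\ref{thm:scope} that normalisation holds in $\J$ if and only if
\[
\J(wau)\sqcap\J(wbv)\ \le\ \J(wav)\sqcup\J(wbu)
\]
for all letters $a,b$, all non-empty words $u,v$ and all words $w$. The theorem
of \cite{A14} is a special case. We also obtain its converse among classical
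frames, and we find that the lattices over which all synchronised frames are
normalising are precisely the distributive ones.

For the second question, \cite[Lemma~3]{A14} shows that some order of
reductions reaches an expansion. Theorem~\ref{thm:cost} shows that every order
does, and gives matching upper and lower bounds. With $\lambda_n=n/(2e\ln n)$,
the worst case over formulas of size at most $n$ is as follows, up to factors
$e^{o(n)}$. The entries apply both to the number of steps and to the size of
the expansion.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
 & worst order & best order\\\hline
all formulas & $\lambda_n^{n/2}$ & $\lambda_n^{n/3}$\\
formulas without $\neg$ & $\lambda_n^{n/2}$ & $3^{n/2}$
\end{tabular}
\end{center}
Our proofs use the definitions of \cite{A14} but none of its results.

\subsection{Structure of this work}
\begin{itemize}
\item Formulas and reduction rules (Section~\ref{sec:part}).
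\item The frames in which normalisation holds (Section~\ref{sec:frames}).
\item Termination and cost (Section~\ref{sec:cost}, with the longer proofs in
the appendices).
\item Earlier work, the origins of the ideas we use, and conclusion
(Section~\ref{sec:related}).
\end{itemize}

\section{Logical Particulars}\label{sec:part}
This section recalls the syntax of \cite{A14}.

\subsection{Formulas and reductions}
The set $\Sy$ consists of countably many literals together with $\top$ and
$\bot$. Each $s\in\Sy$ has a complement $s^c\in\Sy$, with $(s^c)^c=s$ and
$\top^c=\bot$. Formulas are given by
\[
F::=s\mid F\wedge F\mid F\vee F\mid\neg F\mid F\at F .
\]
The size $|F|$ is the number of nodes in the syntax tree of $F$. There are nine
reduction rules.
{\small
\begin{align*}
\neg s&\mapsto s^c\tag{$\neg1$}\\
\neg(A\wedge B)&\mapsto\neg A\vee\neg B\tag{$\neg2$}\\
\neg(A\vee B)&\mapsto\neg A\wedge\neg B\tag{$\neg3$}\\
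\neg(s\at B)&\mapsto s^c\vee(s\at\neg B)\tag{$\neg4$}\\
(A\at B)\at C&\mapsto(A\at C)\wedge{}\\
&\qquad((A\at B)\vee(A\at(B\at C)))\tag{${\at}1$}\\
(A\wedge B)\at C&\mapsto(A\at C)\wedge(B\at C)\tag{${\at}2$}\\
(A\vee B)\at C&\mapsto(A\at C)\vee(B\at C)\tag{${\at}3$}\\
A\at(B\wedge C)&\mapsto(A\at B)\wedge(A\at C)\tag{${\at}4$}\\
A\at(B\vee C)&\mapsto(A\at B)\vee(A\at C)\tag{${\at}5$}
\end{align*}}%
A \emph{redex} is an instance of a left-hand side. We write $F\leadsto G$ if
$G$ results from rewriting one redex anywhere in $F$, and we use $\leadsto^T$
for $T$ steps and $\leadsto^*$ for finitely many. We call $\neg2$, $\neg3$ and
${\at}2$--${\at}5$ the \emph{distribution rules}. The symbol $\circ$ stands for
either $\wedge$ or $\vee$.

\subsection{Unit chain expansions}
Let $\Sy^*$ be the set of finite words over $\Sy$, let $\epsilon$ be the empty
word, and let $\Sy^+=\Sy^*\setminus\{\epsilon\}$. We identify
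$s_0s_1\dots s_k\in\Sy^+$ with the formula
$s_0\at(s_1\at(\dots\at s_k))$, which for $k\ge1$ is a unit chain. A
\emph{(unit chain) expansion} is a formula built from such words by $\wedge$
and $\vee$. The set of expansions to which $F$ reduces is written $\Ex(F)$.

\begin{lemma}[Irreducible formulas]\label{lem:irr}
A formula contains no redex iff it is an expansion.
\end{lemma}
\begin{IEEEproof}
No rule applies inside an expansion. Conversely, by induction, the arguments of
a formula without redexes are expansions. If $E,E'$ are expansions, then
$E\circ E'$ is an expansion, $\neg E$ is a redex, and $E\at E'$ is either a
redex or a word.
\end{IEEEproof}

\section{Mathematical Mappings: Frames and Normalisation}\label{sec:frames}
In this section $L$ is a lattice with meet $\sqcap$ and join $\sqcup$.

\subsection{Development of frames}
\begin{definition}[Frame]
An \emph{$L$-valued frame} is a map $\J:\Sy^+\to L$ such that
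$\J(uv)\le\J(u)$ for all $u,v\in\Sy^+$. It extends to expansions by reading
$\wedge$ as $\sqcap$ and $\vee$ as $\sqcup$. It is \emph{normalising} if, for
every formula $F$, it is constant on $\Ex(F)$.
\end{definition}

Any map $\I:\Sy^*\times\Sy\to L$, called a \emph{local interpretation}, induces
the frame
\[
\J(s_0\dots s_k)=\I(\epsilon,s_0)\sqcap\dots\sqcap\I(s_0\dots s_{k-1},s_k).
\]
Every frame arises in this way, from $\I(w,s)=\J(ws)$. We call $\I$
\emph{synchronised} if $\I(w,s)$ depends only on $s$ and the length of $w$. We
call it \emph{classical} if $L=\{0,1\}$, $\I(w,\top)=1$ and
$\I(w,s^c)=1-\I(w,s)$ for all $w,s$. The valuation frames of \cite{A14} are
those induced by classical synchronised local interpretations.

\begin{definition}[Exchange law]
A frame $\J$ obeys the \emph{exchange law} if
\begin{equation}\label{eq:ex}
\J(wau)\sqcap\J(wbv)\ \le\ \J(wav)\sqcup\J(wbu)
\end{equation}
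for all $w\in\Sy^*$, $a,b\in\Sy$ and $u,v\in\Sy^+$.
\end{definition}

\subsection{Study on the frames}
The exchange law settles the disagreement over (\ref{eq:cup}). We must show
that it settles every other one, including those which arise under negations
and inside left arguments of $\at$. There are three steps:
\begin{enumerate}
\item to evaluate any formula in a two-valued frame without reducing it;
\item to show that, under the exchange law, each reduction step preserves this
value;
\item to pass from two values to a distributive lattice.
\end{enumerate}

\subsubsection{Every formula has a value before it is reduced}
The words that are true in a two-valued frame form a \emph{tree}, by which we
mean a set $K\subseteq\Sy^+$ closed under non-empty prefixes. Each tree $K$
yields further trees:
\begin{align*}
K_w&=\{u\in\Sy^+: wu\in K\}\qquad(w\in\Sy^*),\\
K^\star&=\{s_0\dots s_k: s_0\dots s_{i-1}s_i^c\notin K
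\text{ for all }i\le k\}.
\end{align*}
Observe that $K_s=\emptyset$ if $s\notin K$. The operation $\star$ reverses
inclusions and interchanges $\emptyset$ and $\Sy^+$. Directly from its
definition, $s\in K^\star$ iff $s^c\notin K$, and
\begin{equation}\label{eq:star}
(K^\star)_s=\begin{cases}(K_s)^\star&\text{if }s^c\notin K,\\
\emptyset&\text{if }s^c\in K.\end{cases}
\end{equation}

\begin{definition}[Satisfaction]
We define $K\models F$ by induction on $F$, for all trees at once.
\begin{itemize}
\item $K\models s$ iff $s\in K$.
\item $K\models A\wedge B$ iff $K\models A$ and $K\models B$.
\item $K\models A\vee B$ iff $K\models A$ or $K\models B$.
\item $K\models\neg A$ iff $K^\star\not\models A$.
\item $K\models A\at B$ iff $K[B]\models A$. Here $K[B]$ is the tree of those
words of $K$ whose first letter $s$ satisfies $K_s\models B$.
\end{itemize}
\end{definition}
The last clause discards the objects which lack the attribute $B$, and
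evaluates $A$ among the rest. In particular,
\begin{equation}\label{eq:head}
K\models s\at B\quad\text{iff}\quad s\in K\text{ and }K_s\models B .
\end{equation}
By induction on length, $K$ therefore satisfies a word $u$ iff $u\in K$.

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $F$ be any formula. If $K\subseteq K'$ are trees and $K\models F$, then
$K'\models F$. Moreover $\emptyset\not\models F$ and $\Sy^+\models F$.
\end{lemma}
\begin{IEEEproof}
By induction on $F$; the cases $s$, $\wedge$ and $\vee$ are immediate. For
$\neg A$, use that $\star$ reverses inclusions and interchanges $\emptyset$ and
$\Sy^+$. For $A\at B$, the hypothesis on $B$ gives $K[B]\subseteq K'[B]$ and
$\Sy^+[B]=\Sy^+$, while $\emptyset[B]=\emptyset$. Now apply the hypothesis on
$A$.
\end{IEEEproof}

\subsubsection{Reductions preserve the value}
Call a tree $K$ \emph{nested} if $K_{wa}$ and $K_{wb}$ are comparable under
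inclusion for all $w\in\Sy^*$ and $a,b\in\Sy$. A failure of (\ref{eq:ex}) in a
two-valued frame consists of some $u\in K_{wa}\setminus K_{wb}$ and some
$v\in K_{wb}\setminus K_{wa}$. So a two-valued frame obeys the exchange law iff
its tree is nested.

\begin{lemma}[Closure]\label{lem:clos}
If $K$ is nested, so are $K_s$, $K[B]$ and $K^\star$.
\end{lemma}
\begin{IEEEproof}
We have $(K_s)_{wa}=K_{swa}$. Each $(K[B])_{wa}$ is $K_{wa}$ or $\emptyset$.
By (\ref{eq:star}) and induction on length, each $(K^\star)_{wa}$ is
$(K_{wa})^\star$ or $\emptyset$, and $\star$ takes comparable trees to
comparable trees.
\end{IEEEproof}

\begin{lemma}[Comparison]\label{lem:comp}
Let $K$ be nested. Then $K[B]\cap K[C]$ satisfies $A$ iff both $K[B]$ and
$K[C]$ do, and $K[B]\cup K[C]$ satisfies $A$ iff at least one of them does.
\end{lemma}
\begin{IEEEproof}
Suppose that $K_a$ satisfied $B$ but not $C$, and that $K_b$ satisfied $C$ but
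not $B$. Then $K_a$ and $K_b$ would be incomparable by Lemma~\ref{lem:mono}.
Hence one of $K[B]$, $K[C]$ contains the other. Their intersection is the
smaller and their union the larger, and Lemma~\ref{lem:mono} gives both claims.
\end{IEEEproof}

\begin{proposition}[Invariance]\label{prop:inv}
If $K$ is nested and $F\leadsto G$, then $K\models F$ iff $K\models G$.
\end{proposition}
\begin{IEEEproof}
By Lemma~\ref{lem:clos}, evaluation in a nested tree refers only to nested
trees. Being satisfied by the same nested trees is thus a congruence on
formulas, and it suffices to compare the two sides of each rule.

Rule $\neg1$ holds because $s\notin K^\star$ iff $s^c\in K$. Rules $\neg2$,
$\neg3$, ${\at}2$ and ${\at}3$ hold by definition. Rules ${\at}4$ and ${\at}5$
follow from Lemma~\ref{lem:comp}, since $K[B\wedge C]=K[B]\cap K[C]$ and
$K[B\vee C]=K[B]\cup K[C]$.

For $\neg4$, (\ref{eq:star}) and (\ref{eq:head}) show that
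$K\models\neg(s\at B)$ iff $s^c\in K$ or $K_s\models\neg B$. By
Lemma~\ref{lem:mono} the second alternative forces $K_s\ne\emptyset$, and hence
$s\in K$. So it is equivalent to $K\models s\at\neg B$.

For ${\at}1$, note that $(K[C])_s=K_s$ whenever $K_s\models C$. Hence
$(K[C])[B]=K[B]\cap K[C]$. By Lemma~\ref{lem:comp}, the left-hand side holds in
$K$ iff both $A\at C$ and $A\at B$ do. Next, $M[C]\subseteq M$ for every tree
$M$, so $M\models B\at C$ implies $M\models B$. Consequently
$K[B\at C]\subseteq K[B]$, and $K\models A\at(B\at C)$ implies
$K\models A\at B$. So the right-hand side also holds iff both $A\at C$ and
$A\at B$ do.
\end{IEEEproof}

\subsubsection{The exchange law characterises normalisation}
We use the following consequence of the prime filter theorem \cite{DP}: any two
distinct elements of a distributive lattice are separated by a lattice
homomorphism into $\{0,1\}$.

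\begin{theorem}[Scope of normalisation]\label{thm:scope}
A frame with values in a distributive lattice is normalising if and only if it
obeys the exchange law. The `only if' part holds over every lattice.
\end{theorem}
\begin{IEEEproof}
Let $\J$ be normalising and let $w=s_1\dots s_k$, $k\ge0$. Consider
\[
s_1\at(\dots\at(s_k\at((a\wedge b)\at(u\vee v)))).
\]
According as we begin with ${\at}2$ or with ${\at}5$, we reach expansions whose
values are
\begin{gather*}
(\J(wau)\sqcup\J(wav))\sqcap(\J(wbu)\sqcup\J(wbv)),\\
(\J(wau)\sqcap\J(wbu))\sqcup(\J(wav)\sqcap\J(wbv)).
\end{gather*}
The first is at least the left side of (\ref{eq:ex}), and the second is at most
its right side. They are equal, so (\ref{eq:ex}) holds.

Conversely, let $L$ be distributive, let $\J$ obey the exchange law, and let
$E,E'\in\Ex(F)$. Take any homomorphism $h:L\to\{0,1\}$. The tree
$K=\{u:h(\J(u))=1\}$ is nested. By induction on the expansion $E$, we have
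$h(\J(E))=1$ iff $K\models E$. By Proposition~\ref{prop:inv} this holds iff
$K\models F$. The same applies to $E'$. As no $h$ separates $\J(E)$ from
$\J(E')$, they are equal.
\end{IEEEproof}

\subsection{What synchronisation and distributivity contribute}
\begin{corollary}[Synchronised frames]\label{cor:sync}
A lattice $L$ is distributive iff every $L$-valued frame induced by a
synchronised local interpretation is normalising.
\end{corollary}
\begin{IEEEproof}
In a synchronised frame there is an element $\xi$, contributed by the letters
of $v$, such that $\J(wav)=\J(wa)\sqcap\xi$ and $\J(wbv)=\J(wb)\sqcap\xi$.
Thus $\J(wau)\sqcap\J(wbv)\le\J(wav)$. If $L$ is distributive,
Theorem~\ref{thm:scope} applies.

Conversely, let $\xi,\eta,\zeta\in L$. Take three distinct literals $a,b,c$, no
two complementary, and give them the local values $\xi,\eta,\zeta$ at every
depth. Consider
\[
((a\vee b)\wedge c)\at((a\vee b)\vee c).
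\]
Distributing fully over the left argument first gives, by absorption, the value
$(\xi\sqcup\eta)\sqcap\zeta$. Distributing fully over the right argument first
gives three disjuncts, with values $\xi\sqcap\zeta$, $\eta\sqcap\zeta$ and
$(\xi\sqcap\zeta)\sqcup(\eta\sqcap\zeta)$. Equality of the two results is the
distributive law.
\end{IEEEproof}

For $L=\{0,1\}$ and classical $\I$, this is \cite[Theorem~2]{A14}. Since we
assume no relation between $s$ and $s^c$, it also covers frames with
truth-value gaps and gluts. The counterexample for non-distributive lattices
mentions neither complements nor constants, so interpreting $s^c$ by an
orthocomplement does not remove it.

\begin{corollary}[Classical frames]\label{cor:class}
A frame induced by a classical local interpretation is normalising iff it is
also induced by a classical synchronised one.
\end{corollary}
\begin{IEEEproof}
Corollary~\ref{cor:sync} gives one direction. For the other, let $\I$ be
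classical and let the tree $K$ of its frame be nested. Call a tree $M$
\emph{complete} if, for all $w\in M\cup\{\epsilon\}$ and $s\in\Sy$, exactly one
of $ws$, $ws^c$ is in $M$. Complete trees $M\subseteq M'$ are equal: a shortest
word $ws\in M'\setminus M$ would give $ws^c\in M\subseteq M'$.

The tree $K_w$ is complete for every $w\in K\cup\{\epsilon\}$. If $wa\in K$,
then $w\top\in K$ too. So $K_{wa}$ and $K_{w\top}$ are complete and comparable,
hence equal. Let $\bar w$ be $w$ with every letter replaced by $\top$. By
induction on length, $K_w=K_{\bar w}$ for all $w\in K\cup\{\epsilon\}$. Now
$\I'(w,s)=\I(\bar w,s)$ is classical and synchronised, and it agrees with $\I$
whenever $w\in K\cup\{\epsilon\}$. A further induction on length shows that it
induces the same frame.
\end{IEEEproof}

Outside classical frames the exchange law is strictly weaker than
synchronisation. Take $L=[0,1]$ with minimum and maximum, choose any maps
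$\gamma_i:\Sy\to[0,1]$, and let $\J(s_0\dots s_k)=\prod_i\gamma_i(s_i)$. Let
$w$ have length $i$. If $\gamma_i(a)\le\gamma_i(b)$, then
$\J(wau)\le\J(wbu)$; otherwise $\J(wbv)\le\J(wav)$. So $\J$ is normalising.
Every synchronised frame satisfies $\J(a)\sqcap\J(\top b)\le\J(ab)$, and this
fails here when $\gamma_0(\top)=1$ and $\gamma_0(a)=\gamma_1(b)=1/2$.

\section{Termination and Cost}\label{sec:cost}
Frames play no part in this section.

\begin{definition}[Costs]
Taking the supremum over all $F$ with $|F|\le n$, we let
\begin{itemize}
\item $\maxlen(n)$ measure the lengths of all reduction sequences from $F$;
\item $\minlen(n)$ measure the least length of a reduction of $F$ to an
expansion;
\item $\maxsize(n)$ measure the sizes of all members of $\Ex(F)$;
\item $\minsize(n)$ measure the least size of a member of $\Ex(F)$.
\end{itemize}
For $n\ge3$ put $\lambda_n=n/(2e\ln n)$ and $\delta_n=\ln\ln n/\ln n$.
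\end{definition}

\subsection{Threads}
We first set aside the distribution rules, by splitting a formula into pieces
which they leave unchanged.

\begin{definition}[Threads/Width]
A \emph{thread} is a formula without $\wedge$ and $\vee$. The multiset
$\Thr(F)$ is defined by $\Thr(s)=\{s\}$ and
\begin{align*}
\Thr(A\circ B)&=\Thr(A)\uplus\Thr(B),\\
\Thr(\neg A)&=\{\neg t:t\in\Thr(A)\},\\
\Thr(A\at B)&=\{t\at t':t\in\Thr(A),\ t'\in\Thr(B)\}.
\end{align*}
The \emph{width} is given by $\wid(A\circ B)=\wid(A)+\wid(B)$, and
$\wid(F)=1$ for every other $F$.
\end{definition}

A redex in a thread has one of three forms. To each we assign the following
\emph{outcomes}, the surrounding part of the thread being kept.
\begin{itemize}
\item[(R)] $(t_1\at t_2)\at t_3$ has the \emph{middle cut} $t_1\at t_3$, the
\emph{end cut} $t_1\at t_2$, and the \emph{rotation} $t_1\at(t_2\at t_3)$.
\item[(N)] $\neg(s\at t_1)$ has the \emph{stop} $s^c$ and the \emph{pass}
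$s\at\neg t_1$.
\item[(L)] $\neg s$ has the one outcome $s^c$.
\end{itemize}
No outcome is larger than the thread it comes from. An (R) step is
\emph{heavy} if $t_2$ contains $\at$, and \emph{light} otherwise. By a
\emph{cut} we mean a middle cut or an end cut.

\begin{definition}[Development]
A \emph{development} of a thread $t$ is a finite rooted tree whose vertices are
labelled by threads, with $t$ at the root. At each non-leaf vertex one redex is
chosen, and the children are its outcomes. A \emph{branch} is a path from the
root to a leaf. Let $f(t)$ be the supremum of the number of branches over all
developments of $t$, and put $f(F)=\sum_{t\in\Thr(F)}f(t)$.
\end{definition}

\begin{lemma}[From threads to costs]\label{lem:thr}
Let $|F|\le n$ and $F\leadsto^T G$. Then:
\begin{enumerate}
\item $|\Thr(G)|\le f(G)\le f(F)$;
\item $|G|\le2n|\Thr(G)|$ and $T\le n|G|$;
\item $\wid(G)\le\wid(F)+2T$.
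\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Mark a subformula $X$ in a formula. By induction on the surrounding context,
the threads of the formula consist of some which do not depend on $X$, together
with the threads $C[t]$. Here $t$ ranges over $\Thr(X)$, and $C$ over a
multiset of one-hole contexts which does not depend on $X$.

The two sides of a distribution rule have the same multiset of threads. For
$\neg1$, $\neg4$ and ${\at}1$, the threads of the right-hand side form a
sub-multiset of all the outcomes of the threads of the left-hand side. Also
$f(t)\ge1$, and $f(t)$ is at least the sum of $f$ over the outcomes of any
redex of $t$, since developments can be joined under a common root. This proves
1). It also shows that all threads arising along the sequence have size at most
$n$.

Every node of $G$ other than $\wedge$ and $\vee$ appears in some thread, and
there are fewer $\wedge$- and $\vee$-nodes than leaves. Hence
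$|G|\le2n|\Thr(G)|$. In each formula of the sequence, give every node other
than $\neg$ the weight $n-i$, where $i$ is the number of negations above it.
Those negations lie in one thread, so the weight is between $1$ and $n$. The
total weight rises at each step. Indeed, each weighted node has a counterpart
of at least the same weight after the step; a $\neg$ rule raises one weight,
and a $\at$ rule adds nodes. So $T\le n|G|$, which proves 2).

A step can change the width only if every ancestor of its redex is $\wedge$ or
$\vee$. A redex has width $1$ and its replacement has width at most $3$, which
proves 3).
\end{IEEEproof}

\subsection{Upper bounds}
For $1\le\kappa\le n$ write $\beta=\beta(n,\kappa)=(en/\kappa)^\kappa$. We
shall use the elementary estimates
\begin{equation}\label{eq:beta}
e^\kappa\le\beta,\qquad\sum_{i\le\kappa}\binom ni\le\beta .
\end{equation}
For a thread $t$, let
\begin{itemize}
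\item $g(t)$ be the number of its $\at$-nodes;
\item $\rho(t)$ be the number of its $\at$-nodes whose left argument contains
$\at$;
\item $\mu(t)$ be the number of its negations whose argument has $\at$ at the
root.
\end{itemize}

The next lemma is the main estimate. A branch with many heavy cuts has few
nodes to spare, and this limits the number of places at which each cut can
occur.

\begin{lemma}[Counting branches]\label{lem:count}
Fix a development of a thread $t$ with $|t|\le n$. Every branch has at most
$\rho(t)$ heavy cuts. If $\kappa$ is an integer with
$\max(1,g(t)-d)\le\kappa\le n$, then at most $\beta^6\kappa^d$ branches have
exactly $d$ heavy cuts.
\end{lemma}
\begin{IEEEproof}
By an injective encoding of branches, given in Appendix A.
\end{IEEEproof}

\begin{lemma}[Root-first development]\label{lem:root}
Every thread $t$ has a development, using (R) only, in which every branch has
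at most $g(t)$ steps and at most $g(t)-\mu(t)$ cuts, and every leaf $t'$ is
free of (R) redexes and satisfies $\rho(t')\le\mu(t)$.
\end{lemma}
\begin{IEEEproof}
Always choose an (R) redex nearest to the root. The verification is in
Appendix B.
\end{IEEEproof}

For $r\in\{2,3\}$ define
\[
U_r(n)=\sum_{0\le d<n/r}\beta(n,\kappa_d)^9\,\kappa_d^{\,d},\qquad
\kappa_d=\Big\lceil\frac{n-rd}2\Big\rceil .
\]

\begin{proposition}[Upper bounds]\label{prop:up}
Let $|F|\le n$.
\begin{enumerate}
\item $f(F)\le U_2(n)$, and every reduction sequence from $F$ is finite.
\item $F$ reduces to some $F'$ with $f(F')\le U_3(n)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $F$ contain $g$ occurrences of $\at$, $m$ of $\neg$, and $j$ of $\wedge$ or
$\vee$. Then $|\Thr(F)|\le2^j$ and
\begin{equation}\label{eq:size}
2g+2j+m+1\le n .
\end{equation}

1) Take $r=2$, and choose any development of each thread of $F$. If some branch
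has $d$ heavy cuts, then $d\le g<n/2$, and (\ref{eq:size}) gives
$j+(g-d)\le\kappa_d$. With $\beta=\beta(n,\kappa_d)$, there are at most
$2^j\le\beta$ threads. By Lemma~\ref{lem:count} each contributes at most
$\beta^6\kappa_d^d$ branches with $d$ heavy cuts. Summing over $d$ gives
$f(F)\le U_2(n)$. By Lemma~\ref{lem:thr}, no reduction sequence from $F$ is
longer than $2n^2U_2(n)$.

2) By 1) we can apply distribution rules until none applies. The result is an
$\wedge/\vee$-combination of the threads of $F$. Applying ${\at}1$ inside one
of these threads, and distributing again, replaces that thread by its three
outcomes. Thus $F$ reduces to an $\wedge/\vee$-combination $F'$ of the leaves
of the root-first developments of its threads.

Take $r=3$, and choose any development of each such leaf $t'$. Suppose that
$t'$ comes from $t\in\Thr(F)$ and that its development has a branch with $d$
heavy cuts. Then $d\le\rho(t')\le\mu(t)\le\min(m,g)$. By (\ref{eq:size}),
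\[
2j+2(g-d)+1\le n-m-2d\le n-3d .
\]
Hence $d<n/3$ and $j+(g-d)\le\kappa_d$. Fix such a $d$ and put
$\beta=\beta(n,\kappa_d)$. There are at most $2^j\le\beta$ threads $t$ with
$\mu(t)\ge d$. For each of them, a branch of the root-first development is
determined by the positions and kinds of its cuts, and it has at most
$g-d\le\kappa_d$ cuts. So the number of leaves is at most
$\sum_{i\le\kappa_d}\binom ni2^i\le\beta^2$. Each leaf contributes at most
$\beta^6\kappa_d^d$ branches with $d$ heavy cuts. Summing over $d$ gives
$f(F')\le U_3(n)$.
\end{IEEEproof}

\begin{lemma}[Asymptotics]\label{lem:asym}
For $r\in\{2,3\}$ we have $\ln U_r(n)\le\frac nr(\ln\lambda_n+O(\delta_n))$.
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\subsection{Lower bounds}
Fix $s\in\Sy$ and a word of length $p\ge1$. Let $H_0$ and $G_0$ both be this
word, and put
\[
H_{k+1}=H_k\at s,\qquad G_{k+1}=(\neg G_k)\at s .
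\]
Then $|H_k|=2p-1+2k$ and $|G_k|=2p-1+3k$.

\begin{lemma}[A costly order]\label{lem:some}
Some expansion of $H_k$ has width at least $p^k$.
\end{lemma}
\begin{IEEEproof}
We claim that, for a word $v$ of length $q$, the formula $v\at s$ has an
expansion built from words of which at least $q$ have length at least $q$. This
is clear for $q=1$. If $v=av'$ with $v'$ non-empty, then ${\at}1$ gives
\[
(a\at s)\wedge(v\vee(a\at(v'\at s))).
\]
The induction hypothesis, followed by ${\at}4$ and ${\at}5$, extracts $q-1$
suitable words from the last part, and $v$ is one more.

Now expand $H_k$ from the inside, using ${\at}2$ and ${\at}3$ to bring each new
$s$ to every word. By the claim, each of the $k$ rounds multiplies the number
of words of length at least $p$ by at least $p$.
\end{IEEEproof}

In $G_k$ the negations keep the $k$ attributes from being merged with each
other early, and the same cost becomes unavoidable.

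\begin{lemma}[No cheap order]\label{lem:all}
Every expansion of $G_k$ has width at least $p^k$.
\end{lemma}
\begin{IEEEproof}
Appendix D gives a quantity which is $p^k$ on $G_k$, never decreases under
reduction, and equals the width on expansions.
\end{IEEEproof}

\subsection{The bounds meet}
\begin{theorem}[Strong normalisation and its cost]\label{thm:cost}
Every reduction sequence is finite, and every maximal one ends in an expansion.
As $n\to\infty$, both $\ln\maxlen(n)$ and $\ln\maxsize(n)$ are
\[
\frac n2\Big(\ln\frac n{2e\ln n}+O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big),
\]
and both $\ln\minlen(n)$ and $\ln\minsize(n)$ are
\[
\frac n3\Big(\ln\frac n{2e\ln n}+O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big).
\]
\end{theorem}
\begin{IEEEproof}
The first sentence follows from Proposition~\ref{prop:up} and
Lemma~\ref{lem:irr}. Let $|F|\le n$. By Lemma~\ref{lem:thr}, any reduction of
$F$ has at most $2n^2U_2(n)$ steps and a result of size at most $2nU_2(n)$. For
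a reduction that passes through the formula $F'$ of
Proposition~\ref{prop:up}, the same holds with $U_3(n)$.
Lemma~\ref{lem:asym} now gives the four upper bounds.

For the lower bounds, let $n$ be large and put
\[
p=\Big\lfloor\frac n{2\ln n}\Big\rfloor,\qquad
k=\Big\lfloor\frac{n+1-2p}r\Big\rfloor .
\]
Use $H_k$ when $r=2$ and $G_k$ when $r=3$. The formula has size at most $n$ and
width $1$. An expansion of width at least $p^k$ has size at least $p^k$, and by
Lemma~\ref{lem:thr} it takes at least $(p^k-1)/2$ steps to reach. Since
$2p\ln p\le n$,
\[
rk\ln p\ge n\ln p-n-O(\ln n)=n\ln\lambda_n-O(\ln n).
\]
Lemmas~\ref{lem:some} and~\ref{lem:all} complete the proof.
\end{IEEEproof}

The growth of $\minlen(n)$ beyond $2^{O(n)}$ is due to negation.

\begin{proposition}[Cost without negation]\label{prop:pos}
Restrict the four costs to formulas without $\neg$. The estimates for $\maxlen$
and $\maxsize$ in Theorem~\ref{thm:cost} still hold, whereas $\minlen(n)$ and
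$\minsize(n)$ are $3^{n/2}$ up to factors polynomial in $n$.
\end{proposition}
\begin{IEEEproof}
The first claim holds because $H_k$ contains no $\neg$. A thread with neither
negations nor (R) redexes is a word. So the formula $F'$ in the proof of
Proposition~\ref{prop:up} is now an expansion. By Lemma~\ref{lem:root} it has
at most $2^j3^g\le3^{n/2}$ threads, and Lemma~\ref{lem:thr} gives the upper
bounds.

For the lower bounds put $\sigma(s)=1$,
$\sigma(A\circ B)=\sigma(A)+\sigma(B)$ and $\sigma(A\at B)=3\sigma(A)$. Rules
${\at}1$--${\at}3$ preserve $\sigma$ of the redex, and ${\at}4$ and ${\at}5$
double it. So no step decreases $\sigma$. An expansion $E$ has
$\sigma(E)\le3\wid(E)$. The formula $(\dots(s\at s)\at\dots)\at s$ with
$g=\lfloor(n-1)/2\rfloor$ connectives has $\sigma=3^g$. All its expansions thus
have width at least $3^{g-1}$, and Lemma~\ref{lem:thr} applies again.
\end{IEEEproof}

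\section{Conclusion and Related Thoughts}\label{sec:related}
\subsection{Gradual Logics}
The logic, the nine rules and the normalisation theorem are due to Arisaka
\cite{A14}. The extended presentation \cite{A15} keeps these rules and the
synchronisation condition, and also proposes a second interpretation of $\at$.
A predicate version is developed in \cite{A16}. Our results concern the nine
propositional rules. We know of no earlier necessary condition for their
normalisation, and of no earlier lower bound on their cost.

The proof in \cite[Appendix~G]{A14} is by bisimulation, and passes through the
assertion that a $\at$ reduction of a formula without $\neg$ leaves its set of
expansions unchanged. This cannot hold as an equality of sets of formulas:
(\ref{eq:cup}) has two expansions, and each of its one-step reducts has only
one. A property of the frame has to enter the argument, and
Theorem~\ref{thm:scope} identifies it.

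The decision procedure of \cite{A14} begins by computing an expansion. By
Theorem~\ref{thm:cost} this takes $2^{O(n\log n)}$ steps in any order, which
agrees with the exponential-time bound stated there, and no order brings the
worst case down to $2^{O(n)}$. The lower bound does not apply to procedures
which avoid expansions.

\subsection{Ferrers Relations/Star Semantics}
In the two-valued case, the exchange law says that for each $w$ the relation
$\{(a,u):wau\in K\}$ is a Ferrers relation in the sense of Riguet
\cite{Riguet}. The equivalence with nestedness is the standard description of
such relations. Kabil and Pouzet \cite{KP} study languages in which exchange is
required for arbitrary pairs of prefixes. We require it only for prefixes that
differ in their last letter.

Evaluating a negation in a companion structure is the star semantics of Routley
and Routley \cite{RR}. Our particular $K^\star$ is dictated by rule $\neg4$.
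The clause for $\at$, which restricts the model before evaluating a formula,
resembles the clause for public announcements \cite{Plaza}.

\subsection{Term Rewriting}
Termination alone also follows from a standard tool, the lexicographic path
order \cite{BN}, with $\neg$ above $\at$ and $\at$ above the remaining symbols.
The general bound on reduction lengths for that method is multiply recursive
\cite{Weiermann}, and the general bound for polynomial interpretations is
doubly exponential \cite{HL}. The content of Theorem~\ref{thm:cost} lies in the
growth rates. Niv \cite{Niv} determined the shortest and the longest reductions
for associativity alone, which is our rotation without the two cuts.
Lemma~\ref{lem:root} adapts the idea behind those shortest reductions, that
each step should bring one more node onto a right spine.

\subsection{Conclusion}
Over distributive lattices, normalisation is equivalent to the exchange law.
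This gives a precise form to the suggestion at the end of \cite{A14} that the
mechanism could serve other logics: with the same rules and with synchronised
frames, it works over a lattice of values exactly when the lattice is
distributive. The order of reductions still affects the cost, but in the worst
case the best order only replaces $\lambda_n^{n/2}$ by $\lambda_n^{n/3}$. We
have not characterised the individual normalising frames over non-distributive
lattices.

\begin{thebibliography}{99}
\bibitem{A14} R.~Arisaka. Gradual classical logic for attributed objects.
arXiv:1404.6036, 2014.
\bibitem{A15} R.~Arisaka. Gradual classical logic for attributed objects --
extended in re-presentation. arXiv:1504.04802, 2015.
\bibitem{A16} R.~Arisaka. Predicate gradual logic and linguistics.
arXiv:1603.05570, 2016.
\bibitem{BN} F.~Baader and T.~Nipkow. {\em Term Rewriting and All That}.
Cambridge University Press, 1998.
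\bibitem{DP} B.~A. Davey and H.~A. Priestley. {\em Introduction to Lattices and
Order}. Cambridge University Press, 2nd edition, 2002.
\bibitem{HL} D.~Hofbauer and C.~Lautemann. Termination proofs and the length of
derivations. In {\em Rewriting Techniques and Applications}, LNCS 355, pages
167--177, 1989.
\bibitem{KP} M.~Kabil and M.~Pouzet. Injective envelopes of transition systems
and Ferrers languages. arXiv:1907.02231, 2019.
\bibitem{Niv} M.~Niv. The complexity of normal form rewrite sequences for
associativity. arXiv:cmp-lg/9406030, 1994.
\bibitem{Plaza} J.~Plaza. Logics of public communications. {\em Synthese},
158:165--179, 2007. First published in 1989.
\bibitem{Riguet} J.~Riguet. Les relations de Ferrers. {\em C. R. Acad. Sci.
Paris}, 232:1729--1730, 1951.
\bibitem{RR} R.~Routley and V.~Routley. The semantics of first degree
entailment. {\em No\^us}, 6:335--359, 1972.
\bibitem{Weiermann} A.~Weiermann. Termination proofs for term rewriting systems
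by lexicographic path orderings imply multiply recursive derivation lengths.
{\em Theor. Comput. Sci.}, 139:355--362, 1995.
\end{thebibliography}

\section*{Appendix A: Proof of Lemma \ref{lem:count}}
{\it Following the nodes.} We name the nodes of $t$ and follow them along a
branch. In an (R) redex $(t_1\at_xt_2)\at_yt_3$, call $x$ the \emph{inner} node
and $y$ the \emph{outer} node.
\begin{itemize}
\item The middle cut is $t_1\at_yt_3$. It erases $x$ and $t_2$, and we say that
$x$ \emph{makes} it.
\item The end cut is $t_1\at_xt_2$. It erases $y$ and $t_3$, and we say that
$y$ makes it.
\item The rotation is $t_1\at_x(t_2\at_yt_3)$.
\end{itemize}
A pass keeps the names of its $\neg$-node and its $\at$-node. A stop erases its
$\neg$-node and all connectives below it, and an (L) step erases its
$\neg$-node. No connective is ever created.

The \emph{level} of a $\at$-node is the number of $\at$-nodes in whose right
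argument it lies. A $\at$-node is \emph{compound} if its left argument contains
$\at$, and \emph{simple} otherwise. Thus $\rho$ counts the compound nodes. We
need four facts.

(a) \emph{If $y$ lies in the right argument of $x$, it does so for as long as
$y$ survives. In particular, levels never decrease.} Indeed, an erased
$\at$-node takes its right argument with it, and no outcome moves a node out of
a right argument. Note also that a rotation puts its outer node into the right
argument of its inner node, and so raises the level of the outer node.

(b) \emph{The number of $\at$-nodes below a given negation never increases, and
it decreases when that negation passes.} This is seen by inspecting the
outcomes.

(c) \emph{No step increases $\rho$, and each cut and each light rotation
decreases it.} No step turns a simple node into a compound one. The outer node
$y$ of an (R) redex is compound. An end cut erases it, and a light rotation
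makes it simple. A middle cut erases $x$ and gives $y$ the left argument that
$x$ had, so this pair contributes one less to $\rho$.

(d) \emph{A thread with a $\at$-node of level $i$ has at least $i+1$ simple
nodes.} That node and its ancestors include a $\at$-node of each level
$0,\dots,i$. From any $\at$-node, descending through left arguments and
negations leads to a simple node of the same level.

{\it Constraints on a branch.} By (c), a branch has at most $\rho(t)$ heavy
cuts. Consider a branch with exactly $d$ of them, and put $g=g(t)$ and
$k=g-d\le\kappa$. The heavy cuts are made by $d$ distinct nodes. Call the other
$k$ of the $\at$-nodes \emph{spare}. A node which is erased without making a
cut is spare.
\begin{itemize}
\item There are at most $\rho(t)-d\le k$ light (R) steps, by (c).
\item There are at most $k$ heavy middle cuts, because each erases a spare node
inside $t_2$.
\item The stops together erase at most $k$ of the $\at$-nodes, because all of
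these are spare.
\item Every level occurring on the branch is less than $k$.
\end{itemize}
For the last point, let a thread $t'$ on the branch have a node of level $i$.
At most $g-g(t')$ cuts precede $t'$, and by (c) at most $\rho(t')$ follow it.
By (d), $d\le g-(g(t')-\rho(t'))\le g-(i+1)$, that is, $i<k$.

{\it The code of a branch.} We record the following data, counting the
possibilities by (\ref{eq:beta}).
\begin{enumerate}
\item The sequence of outcomes taken at light (R) steps, padded in a fixed way
to length $\kappa$. There are at most $3^\kappa\le\beta^2$ possibilities.
\item The set of spare nodes. There are at most $\beta$ possibilities.
\item The set of nodes which make heavy middle cuts. It has some size
$q\le\kappa$, so there are at most $\beta$ possibilities.
\item For each of those $q$ nodes, the outer node of its cut; and for each node
which makes a heavy end cut, its level at that moment. There are at most
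$n^q\kappa^{d-q}\le(n/\kappa)^\kappa\kappa^d\le\beta\kappa^d$ possibilities.
\item For each of the $m$ negations of $t$, the number of $\at$-nodes erased by
its stop, or $0$ if it never stops. These numbers sum to at most $k$, and
$m+k\le n$. So there are at most $\binom{m+k}k\le\beta$ possibilities.
\end{enumerate}
In all there are at most $\beta^6\kappa^d$ codes.

{\it Distinct branches have distinct codes.} Two branches of the development
part at some vertex, where they take different outcomes of the same redex.

If it is a light (R) redex, the codes differ in item 1.

If it is an (N) redex containing $i\ge1$ of the $\at$-nodes, then the branch
that stops records $i$ for this negation. By (b), the branch that passes
records less than $i$.

Finally let it be a heavy (R) redex, with inner node $x$ and outer node $y$.
Neither has made a cut so far. Suppose that one branch takes the middle cut, so
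that its code pairs $x$ with $y$. On the other branch $y$ is either erased or
placed in the right argument of $x$. By (a), $x$ is never again the left
argument of $y$, so that code does not pair $x$ with $y$. In the remaining case
one branch takes the end cut and records the present level of $y$. The other
takes the rotation, after which the level of $y$ is always higher, by (a). So
the codes differ in this case too.

\section*{Appendix B: Proof of Lemma \ref{lem:root}}
At each vertex choose an (R) redex nearest to the root of the thread, for as
long as there is one.

Call a $\at$-node \emph{settled} if it is the root, or the argument of a
negation, or the right argument of a settled node. The outer node $y$ of the
chosen redex is settled. For if we walk upwards from $y$, we never leave the
left argument of a $\at$-node before meeting a negation or the root, since that
$\at$-node would be a nearer redex. The inner node $x$ is not settled. In each
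outcome, $x$ is erased or becomes settled. Every surviving settled node stays
settled: $y$ does, the nodes of $t_3$ keep their position relative to $y$, a
settled node of $t_1$ or $t_2$ owes its status to a negation within that
subformula, and nodes outside the redex are unaffected. So each step lowers the
number of unsettled $\at$-nodes, and a branch has at most $g(t)$ steps.

Let $h$ be the number of (R) redexes in a thread. It equals the number of
$\at$-nodes which are the left argument of a $\at$-node. These differ from the
$\at$-nodes which are the argument of a negation, so $h\le g(t)-\mu(t)$ at the
root. An (R) step replaces a subformula with root $\at$ by another such
subformula. It therefore creates no (R) redex above itself, and it does not
increase $\mu$. In a rotation, $x$ keeps its left argument and $y$ was already
a redex, so $h$ does not increase. In a cut, $x$ and $y$ are replaced by one
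node with left argument $t_1$, so $h$ decreases. Hence a branch has at most
$g(t)-\mu(t)$ cuts.

A leaf $t'$ has no (R) redex. So the left argument of each compound node of
$t'$ has the form $\neg\dots\neg(t_1\at t_2)$, with at least one negation. The
innermost of the displayed negations is counted by $\mu(t')$, and distinct
compound nodes give distinct negations. Thus $\rho(t')\le\mu(t')\le\mu(t)$.

\section*{Appendix C: Proof of Lemma \ref{lem:asym}}
Let $\tau=\beta^9\kappa^d$ be a term of $U_r(n)$, where $\kappa=\kappa_d$. We
have $rd\le n+1-2\kappa$, $r\le3$ and $1\le\kappa\le n$. Hence
\begin{align*}
r\ln\tau&\le(n+1-2\kappa)\ln\kappa+27\kappa\ln(en/\kappa)\\
&\le n\ln\kappa-2\kappa\ln n+29\kappa\ln(en/\kappa)+\ln n .
\end{align*}
Write $\kappa=zn/(2\ln n)$ with $z>0$, and put
\[
\theta=\frac{29\ln(2e\ln n)}{2\ln n}=O(\delta_n).
\]
Then $\ln\kappa=\ln\lambda_n+1+\ln z$ and $2\kappa\ln n=zn$. Since
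$-z\ln z\le1$, we also have $29\kappa\ln(en/\kappa)\le\theta n(z+1)$. For $n$
so large that $\theta<1$,
\begin{align*}
r\ln\tau&\le n\big(\ln\lambda_n+1+\ln z-(1-\theta)z+\theta\big)+\ln n\\
&\le n\big(\ln\lambda_n-\ln(1-\theta)+\theta\big)+\ln n ,
\end{align*}
because the first expression is greatest at $z=1/(1-\theta)$. The last
expression is $n(\ln\lambda_n+O(\delta_n))$, uniformly in $d$. As $U_r(n)$ has
at most $n$ terms, the lemma follows.

\section*{Appendix D: Proof of Lemma \ref{lem:all}}
We use strings over three letters $\lP$, $\lN$ and $\lQ$. They stand for the
contexts $a\at\Box$, $\neg\Box$ and $\Box\at a$ with $a\in\Sy$, and are read
from the outside in. A string is \emph{good} if there is an $\lN$ between any
two of its occurrences of $\lQ$. For a good string $\alpha$, let $\pi(\alpha)$
be the product, over the occurrences of $\lQ$ in $\alpha$, of
\[
1+(\text{the number of $\lP$'s to the right of that occurrence}).
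\]
For any other string let $\pi(\alpha)=0$. For all strings $\alpha,\omega$,
\begin{align}
\pi(\alpha\lN)&=\pi(\alpha),\label{p1}\\
\pi(\alpha\lQ)&\le\pi(\alpha\lP),\label{p2}\\
\pi(\alpha\lN\lP\omega)&=\pi(\alpha\lP\lN\omega),\label{p3}\\
\pi(\alpha\lQ\lQ\omega)&=0,\label{p4}\\
\pi(\alpha\lQ\lP\omega)&\le\pi(\alpha\lP\omega)+\pi(\alpha\lP\lQ\omega).
\label{p5}
\end{align}
The first four are immediate. In (\ref{p5}), if the string on the left is good,
so are both strings on the right. If $\omega$ has $i$ occurrences of $\lP$,
then, after cancelling the factors of the other $\lQ$'s, the inequality reads
$2+i\le1+(1+i)$.

Define $V(\alpha,F)\ge0$ by
\begin{align*}
V(\alpha,a)&=\pi(\alpha)\qquad(a\in\Sy),\\
V(\alpha,A\circ B)&=V(\alpha,A)+V(\alpha,B),\\
V(\alpha,\neg A)&=V(\alpha\lN,A),\\
V(\alpha,A\at B)&=\begin{cases}
V(\alpha\lP,B)&\text{if }A\in\Sy,\\
V(\alpha\lQ,A)&\text{if }A\notin\Sy,\ B\in\Sy,\\
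0&\text{otherwise.}\end{cases}
\end{align*}
Then $V(\alpha,F)$ is the sum of $\pi(\alpha\omega)$ over a multiset of strings
$\omega$ which depends only on $F$. So (\ref{p3})--(\ref{p5}) carry over to $V$
term by term. Moreover, for $a\in\Sy$,
\begin{equation}\label{p6}
V(\alpha\lQ,A)\le V(\alpha,A\at a).
\end{equation}
This is an equality if $A\notin\Sy$, and it is (\ref{p2}) if $A\in\Sy$.

We claim that $F\leadsto F'$ implies $V(\alpha,F)\le V(\alpha,F')$ for all
$\alpha$. The proof is by induction on the depth of the redex, and we may
assume $V(\alpha,F)>0$. First let $F$ itself be the redex.
\begin{enumerate}
\item Rule $\neg1$: use (\ref{p1}).
\item Rules $\neg2$, $\neg3$: the two sides are equal.
\item Rule $\neg4$, with $F=\neg(a\at B)$: by (\ref{p3}),
$V(\alpha,F)=V(\alpha\lP\lN,B)=V(\alpha,a\at\neg B)$, which is a summand of
$V(\alpha,F')$.
\item Rule ${\at}1$, with $F=(A\at B)\at C$: positivity forces $C\in\Sy$, and
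then $A\in\Sy$ by (\ref{p4}). By (\ref{p5}) and (\ref{p6}),
\begin{align*}
V(\alpha,F)&=V(\alpha\lQ\lP,B)\\
&\le V(\alpha\lP,B)+V(\alpha\lP\lQ,B)\\
&\le V(\alpha,A\at B)+V(\alpha,A\at(B\at C))\\
&\le V(\alpha,F').
\end{align*}
\item Rules ${\at}2$, ${\at}3$, with $F=(A\circ B)\at C$: positivity forces
$C\in\Sy$. Apply (\ref{p6}) to $A$ and to $B$.
\item Rules ${\at}4$, ${\at}5$, with $F=A\at(B\circ C)$: positivity forces
$A\in\Sy$, and the two sides are equal.
\end{enumerate}
Now let the redex lie inside an argument of $F$. If the root of $F$ is
$\wedge$, $\vee$ or $\neg$, the induction hypothesis applies directly. Let
$F=A\at B$. If the step is in $B$, then $B\notin\Sy$. Positivity forces
$A\in\Sy$, and the hypothesis applies with $\alpha\lP$. If the step is
$A\leadsto A'$, then $A\notin\Sy$. Positivity forces $B\in\Sy$, and the
hypothesis and (\ref{p6}) give
\[
V(\alpha,F)=V(\alpha\lQ,A)\le V(\alpha\lQ,A')\le V(\alpha,A'\at B).
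\]
This proves the claim.

Finally, $V(\epsilon,G_k)=\pi((\lQ\lN)^k\lP^{p-1})=p^k$. Every word $u$ has
$V(\epsilon,u)=1$, so $V(\epsilon,E)=\wid(E)$ for every expansion $E$. By the
claim, $\wid(E)\ge p^k$ for all $E\in\Ex(G_k)$.
\end{document}
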